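# FINITE CONVERGENCE OF DUAL BARRIER-PROJECTION METHODS FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Solvable linear programming problems whose dual has an interior point are considered, with degeneracy allowed. A step rule is given with which the stable dual barrier-projection method reaches an exact dual solution from any starting point with positive slack variables. The scaling functions must be non-decreasing with a simple zero, and the parameters must satisfy explicit inequalities. The number of iterations is bounded independently of the dual objective. For integer constraints and a specified starting point, the bound is polynomial for a suitably scaled hyperbolic transformation. It is also polynomial for the scaled quadratic transformation if the matrix is totally unimodular.

## INTRODUCTION

Dual barrier-projection methods were constructed by Evtushenko and Zhadan [1]. The slack variables of the dual problem are written as $v=\varphi(w)$, and a stable gradient projection method is applied in the new space. Theorem 1 of [1] gives local linear convergence when the primal and dual solutions are non-degenerate. The rate deteriorates as the ratio of the largest to the smallest positive component of the primal solution grows. Theorem 3 of [1] gives global linear convergence of one feasible version, for a special class of problems and a sufficiently small step. Convergence of barrier-projection methods is also studied in [2].

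The feasible continuous versions are Hessian gradient flows [3], and global exponential estimates are known for the quadratic transformation [4]. Global convergence of Euler schemes for Hessian flows is proved in [5]. For the closely related Physarum dynamics, iteration bounds are given in [6, 7]. These are polynomial in the numerical values of the data, including the objective, rather than in their length. All these processes approach a solution only in the limit. Steps that reach the boundary occur in steepest-descent versions such as [8], but non-optimal vertices are then stationary, and the unmodified method converges only locally.

Here the directions of [1] are kept, and the step is chosen so that convergence is global and finite, with a bound independent of the dual objective. Large slack variables may change only by a small fraction, while very small ones may become zero. Once a variable is zero it no longer restricts the step. The main task is to show that the variables which are positive at a fixed solution never become very small.

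Several ideas are borrowed. The first integral of the continuous method is well known [3]. Fixing variables to remove the dependence on the objective is due to Tardos [9]. The circuit imbalance and its use in proximity estimates are described in [10], and are combined with a gradient method and variable fixing in [11]. Very short steps replace centering in the primal-dual method of [12]. Large starting points, and comparison with a point having the same residual, are standard for infeasible interior point methods [13]. Lemma 1 is a form of Dikin's bound for weighted projections (see [14]).

Section 1 describes the step rule. Section 2 proves the main theorem, whose bound is polynomial in the circuit imbalance. Section 3 shows that, for a hyperbolic transformation and large initial slack variables, only the logarithm of the imbalance is needed. Section 4 treats integer data and gives lower bounds. All the estimates count iterations in exact arithmetic. They concern the methods of [1] and do not improve on the best bounds for other kinds of linear programming algorithm.

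## 1. THE METHOD AND THE CHOICE OF STEP

Let $A$ be an $m\times n$ matrix of rank $m<n$ with columns $a_i$. We study the pair of problems

$$\min\{c^\top x:\ Ax=b,\ x\ge 0_n\},\tag{1.1}$$

$$\max_{u\in U}b^\top u,\qquad U=\{u:\ v(u)=c-A^\top u\ge 0_n\}.\tag{1.2}$$

As in [1], both are assumed solvable, and $U_0=\{u: v(u)>0_n\}$ is assumed non-empty. Superscripts denote components, $\bar e$ is the vector of ones, and $\|\cdot\|$ is the maximum norm.

A componentwise transformation $\varphi$ enters the method through the scaling functions $\theta^i$, defined by $\theta^i(\varphi^i(w))=(\dot\varphi^i(w))^2$. Let $G(v)$ be the diagonal matrix with elements $\theta^i(v^i)$. Two conditions are assumed throughout.

**Condition A.** *Each $\theta^i$ is continuously differentiable on $[0,\infty)$, with $\theta^i(0)=0$ and $\dot\theta^i(0)>0$.*

**Condition B.** *Each $\theta^i$ is non-decreasing.*

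Condition A is required in Theorem 1 of [1], while Condition B is additional. Both hold for the quadratic transformation, for which $\theta(v)=v$.

Fix $\sigma\ge0$ and $\tau>0$. Put $z_k=[u_k,v_k]$ and $r_k=v_k+A^\top u_k-c$. Starting from any $u_0$ and any $v_0>0_n$, consider the process

$$Ax_k+\sigma p_k=b,\qquad G(v_k)x_k-A^\top p_k=\tau r_k,\tag{1.3}$$

$$u_{k+1}=u_k+\alpha_kp_k,\qquad v_{k+1}=v_k-\alpha_kG(v_k)x_k.\tag{1.4}$$

For $\sigma=1$ this is the process (1.21), (1.22) in Theorem 1 of [1]. For $\sigma=0$, $r_0=0_n$ and $\theta(v)=v$ it is the process in Theorem 3 of [1].

The points $z_k$ are unchanged if $\theta$ and $\tau$ are multiplied, and $\sigma$ and $\alpha_k$ divided, by the same positive number. Thus any $\sigma>0$ gives the process in Theorem 1 of [1] for the scaled transformation $\varphi(\sqrt\sigma\,w)$.

**The step rule.** Fix $0<\eta\le1/4$ and $\delta>0$. The process stops if $r_k=0_n$ and $p_k=0_m$. Otherwise $\alpha_k$ is the largest $\alpha$ such that

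$$\alpha\theta^i(v_k^i)x_k^i\le v_k^i,\qquad \alpha\theta^i(v_k^i)|x_k^i|\le\eta(v_k^i+\delta),\qquad 1\le i\le n,\tag{1.5}$$

and, if $r_k\ne0_n$, such that $\alpha\tau\le1$.

We call a step *short* if the second inequality in (1.5) is an equality for some $i$. The rule keeps $v_k\ge0_n$, and zero components remain zero. Also,

$$|v_{k+1}^i-v_k^i|\le2\eta v_k^i\quad\text{if } v_k^i\ge\delta.\tag{1.6}$$

We have $r_k=\rho_kr_0$ with $\rho_{k+1}=(1-\alpha_k\tau)\rho_k$. Here $\rho_0=1$ if $r_0\neq0_n$, and $\rho_0=0$ otherwise.

A non-zero vector of a subspace is *elementary* if its support is minimal. One vector *conforms* to another if each of its non-zero components has the sign of the corresponding component of the other. Every non-zero vector of a subspace is a sum of elementary vectors conforming to it [10, Lemma 2.1]. By Carathéodory's theorem, the number of terms need not exceed the dimension of the subspace.

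Let $W=\{[g,h]\in\mathbb R^{n+m}: g=A^\top h\}$, a subspace of dimension $m$. Let $\kappa\geq 1$ bound the ratio of the moduli of any two non-zero components of any elementary vector of $W$. The least such $\kappa$ is the *circuit imbalance*. An elementary vector has at most $n+1$ non-zero components, so

$$\|g\|_1+\|h\|_1\le\chi|g^i|\quad\text{if } g^i\ne0,\qquad \chi=(n+1)\kappa\ge3.\tag{1.7}$$

Fix a basic optimal solution $x_*$ of (1.1), a solution $u_*$ of (1.2), and a point $\hat u\in U_0$. Put $v_*=v(u_*)$, $\hat v=v(\hat u)$ and $J=\{i:v_*^i>0\}$. Choose $H$ and $\nu>0$ so that

$$\|v_0\|,\ \|\hat v\|,\ \|v_*\|,\ \|\hat u-u_0\|,\ \|u_*-u_0\|\le H,$$

and so that all positive components of $v_0$, $\hat v$ and $v_*$ are at least $\nu$. Put $M=2m\kappa H$. Since $u_*$ may be taken to be a vertex of $U$, the numbers $H$ and $\nu$ can be chosen independently of $b$.

**Lemma 1.** *Let $v\ge0_n$, $\theta^i=\theta^i(v^i)$ and $G=G(v)$. The system*

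$$Ax+\sigma p=b,\qquad Gx=A^\top p\tag{1.8}$$

*is solvable and determines $p$ and $Gx$ uniquely. Moreover, $Gx=Qx_*$, where*

$$|Q_{ji}|\le\min\{\kappa\theta^i,\ \kappa\theta^j,\ \sqrt{\theta^i\theta^j}\}.\tag{1.9}$$

*If $v>0_n$, the system is non-singular and $\|x\|\le\kappa\|b\|_1$.*

**Proof.** A solution of the homogeneous system satisfies $x^\top Gx+\sigma p^\top p=0$. Hence $Gx=0_n$ and $p=0_m$, and also $x=0_n$ if $v>0_n$. Written as $Gx-A^\top p=0_n$, $-Ax-\sigma p=-b$, the system is symmetric, and its right-hand side is orthogonal to the kernel. It is therefore solvable for every $b$.

Suppose that $\theta^jx^j\ne0$. Take an elementary vector $[g,h]$ with $g^j\ne0$ that conforms to $[Gx,p]\in W$. All the terms on the right of $h^\top b=g^\top x+\sigma h^\top p$ are non-negative. Hence $|x^j|\le|h^\top b|/|g^j|$. This is at most $\kappa\|b\|_1$, and it is at most $\kappa$ when $b=a_i$.

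Let $x_{(i)},p_{(i)}$ solve (1.8) with $b=a_i$, and put

$$Q_{ji}=\theta^jx_{(i)}^j=a_j^\top p_{(i)}=x_{(j)}^\top Gx_{(i)}+\sigma p_{(j)}^\top p_{(i)}.$$

By linearity, $Gx=Qx_*$. The matrix $Q$ is symmetric and non-negative definite, and $|Q_{ji}|\le\kappa\theta^j$. Finally, $Q_{ii}^2=(\theta^ix_{(i)}^i)^2\le\theta^iQ_{ii}$, so $Q_{ii}\le\theta^i$. These facts give (1.9). □

We will compare $z_k$ with a point having the same residual. Put $\bar z=[\bar u,\bar v]=\frac12[u_*+\hat u,\ v_*+\hat v]$ and

$$\bar z_k=[\bar u_k,\bar v_k]=\begin{cases}\rho_kz_0+(1-\rho_k)\bar z,&\rho_k>0,\\ [u_*,v_*],&\rho_k=0.\end{cases}$$

Let $J_k=\{i:\bar v_k^i>0\}$. This set contains every index if $\rho_k>0$, and equals $J$ otherwise. On $J_k$ we have $\bar v_k^i\ge\nu/2$.

We call $z_k$ *safe* if $v_k^i\ge\delta$ for all $i\in J_k$. By Lemma 1, at a safe point the process either stops or makes a uniquely defined step with $0<\alpha_k<\infty$. This is true even if (1.3) has many solutions $x_k$.

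Put $t_k=\sum_{l<k}\alpha_l$ and $s_k=\sum_{l<k}\alpha_lx_l$. Summing the first equation of (1.3) with weights $\alpha_l$ gives

$$g^\top s_k+\sigma h^\top(u_k-u_0)=t_kh^\top b=t_kg^\top x_*,\qquad [g,h]\in W.\tag{1.10}$$

If $v_k^i>0$, then

$$s_k^i=\int_{v_k^i}^{v_0^i}\frac{d\zeta}{\theta^i(\zeta)}-d_k^i,\qquad d_k^i=\sum_{l<k}\int_{v_{l+1}^i}^{v_l^i}\left[\frac1{\theta^i(\zeta)}-\frac1{\theta^i(v_l^i)}\right]d\zeta.\tag{1.11}$$

By Condition B, the discretization error $d_k^i$ is non-negative, however long the steps are.

The vector

$$[\bar v_k-v_k,\ u_k-\bar u_k]\tag{1.12}$$

belongs to $W$. For any chosen non-zero component, its conformal decomposition has a term $[g,h]$ carrying at least $1/m$ of that component. We say that this term is *extracted* at that component. It satisfies

$$g^i\le\bar v_k^i\ \text{ if } g^i>0,\qquad |g^i|\le v_k^i\ \text{ if } g^i<0.\tag{1.13}$$

In particular, if $\rho_k=0$, complementary slackness gives $g^ix_*^i\le0$ for every $i$.

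**Lemma 2.** *Every point generated by the process satisfies $\|z_k-\bar z_k\|\le M/2$, $\|v_k\|\le M$ and $\|u_k-u_0\|\le M$.*

**Proof.** Suppose that a component of (1.12) exceeds $m\kappa H$ in modulus, and extract $[g,h]$ there. All its non-zero components exceed $H$ in modulus. By (1.13), $g\le0_n$, and $g\ne0_n$ because $A$ has full rank.

If $g^i<0$, then $v_k^i>H\ge v_0^i$, so $s_k^i<0$ by (1.11). If $h^j\ne0$, then $|u_k^j-\bar u_k^j|>H\ge|\bar u_k^j-u_0^j|$, so $u_k^j-u_0^j$ has the sign of $h^j$. Thus the left-hand side of (1.10) is positive, while $g^\top x_*\le0$. This contradiction proves the first bound. The other two follow because $H\le M/2$. □

**Lemma 3.** *Suppose that $\rho_k=0$, $v_k^i>0$ and a step is made from $z_k$. Then*

$$t_{k+1}x_*^i\le\chi\max\Big\{\sigma M,\ \max_{j\in J}(-s_{k+1}^j),\ \max_{j:\ v_k^j\ge v_k^i/(m\kappa)}s_{k+1}^j\Big\}.$$

**Proof.** We may assume that $x_*^i>0$, so that $v_*^i=0$. Extract $[g,h]$ at the $i$th component. Then $g^i\le-v_k^i/m$ and $g^\top x_*\le-|g^i|x_*^i$. Equation (1.10) at index $k+1$ and Lemma 2 give

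$$t_{k+1}|g^i|x_*^i\le-g^\top s_{k+1}+\sigma M\|h\|_1.$$

By (1.13), $g^j>0$ implies $j\in J$, and $g^j<0$ implies $v_k^j\ge|g^i|/\kappa\ge v_k^i/(m\kappa)$. It remains to apply (1.7). □

**Lemma 4.** *Let $z_0,\dots,z_K$ be safe. Let $K'$ be the last index $k\le K$ with $\rho_k>0$, or zero if there is none. Let $K''$ be the number of short steps with $k<K$ and $\rho_k=0$. Then all steps with $k<K'$ are short, and*

$$K\le K'+K''+m+1.\tag{1.14}$$

*If the process stops at $z_K$, then $u_K$ solves (1.2). If, in addition, the columns $a_i$ with $v_K^i=0$ are linearly independent, then $x_K$ solves (1.1).*

**Proof.** For $k<K'$ we have $\rho_{k+1}>0$ and $v_{k+1}>0_n$, so the step is short.

If $\rho_k=0$ and the step is not short, it makes a new component $v^i$ zero. Then $a_i^\top p_k\ne0$, whereas $a_j^\top p_k=0$ for all components that were already zero. The rank of the columns with zero slack therefore increases. This happens at most $m$ times, which proves (1.14).

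If the process stops, then $Ax_K=b$, and $x_K^i=0$ whenever $v_K^i>0$. In particular, $x_K^i=0$ on $J$. Hence $b^\top(u_*-u_K)=x_K^\top(v_K-v_*)=0$. Both $x_K$ and $x_*$ are then supported where $v_K^i=0$, so they coincide if those columns are independent. □

## 2. FINITE CONVERGENCE FROM ANY POINT WITH POSITIVE SLACK VARIABLES

By Conditions A and B and the scaling described after (1.4), we may assume that for some $\beta\ge1$

$$\theta^i(\zeta)\ge\zeta,\qquad 0\le\dot\theta^i(\zeta)\le\beta,\qquad 0\le\zeta\le M.\tag{2.1}$$

For the quadratic transformation, $\beta=1$.

If $r_0=0_n$, put $\omega=0$. Otherwise let $\omega$ be an upper bound for $\|g\|\,\|r_0\|_1/|g^\top r_0|$ over the elementary vectors of $W^\perp=\{[g,h]:Ag+h=0_m\}$ with $g^\top r_0\ne0$. There are finitely many such vectors up to scaling. Put

$$\Gamma=\omega+m\kappa\chi,\qquad \Lambda=\ln(4m\kappa M/\nu)+\sigma M.$$

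**Theorem 1.** *Let Conditions A and B hold, with the normalization (2.1). Let $u_0$ and $v_0>0_n$ be arbitrary, and suppose that*

$$\eta\le(32\beta^3\chi\Gamma)^{-1},\qquad \delta\le M\exp(-2\beta\chi\Lambda).\tag{2.2}$$

*If $r_0\ne0_n$, suppose also that $\tau\ge\kappa\|b\|_1/\eta^2$. Then:*

(a) *the process (1.3)–(1.5) stops at an exact solution of (1.2) after fewer than*

$$N=4\beta\Gamma\eta^{-1}\ln(M/\delta)$$

*steps, and $N=256\beta^5\chi^2\Gamma^2\Lambda$ when both relations (2.2) are equalities;*

(b) *if the columns active at the final point are linearly independent, the final vector $x_k$ solves (1.1). This is so, in particular, when both problems have non-degenerate solutions.*

**Proof.** Put $R=\ln(M/\delta)$ and $E=R/(2\beta\chi)$. From (2.2),

$$1+\ln(m\kappa)\le\Lambda\le E\le R/6,\qquad 4\beta\eta^2N\le E,\qquad \delta\le\nu/4.\tag{2.3}$$

By (1.11), (2.1) and Lemma 2, whenever $v_k^i>0$,

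$$\beta^{-1}\ln(M/v_k^i)-\Lambda-d_k^i\le s_k^i\le\ln(M/v_k^i).\tag{2.4}$$

Suppose that $K\le N$ steps have been made. We will show that all the points are safe, and then estimate $K''$ and $K'$.

*Safety.* The point $z_0$ is safe. Let $z_0,\dots,z_{k-1}$ be safe, with $k\le K$, and let $i\in J_k$. By (1.6), $v_k^i>0$. By (1.6) and (2.1), the $l$th integrand in $d_k^i$ is at most $2\beta|\zeta-v_l^i|/(v_l^i)^2$ in modulus. Consequently,

$$d_k^i\le4\beta\eta^2k\le E,\qquad s_k^i\ge\beta^{-1}\ln(M/v_k^i)-2E,\qquad i\in J_k.\tag{2.5}$$

Assume that $v_k^j<\delta$ for some $j\in J_k$. Then $\bar v_k^j-v_k^j\ge\nu/4$, and the vector $[g,h]$ extracted at this component has $g^j\ge\nu/(4m)$. If $g^i<0$, then $v_k^i\ge\nu/(4m\kappa)$ by (1.13), so $s_k^i\le\Lambda$. If $g^i>0$, then (2.5) applies. The left-hand side of (1.10) is therefore at least

$$\beta^{-1}g^j\ln(M/v_k^j)-2E\|g\|_1-E\|h\|_1.$$

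If $\rho_k=0$, the right-hand side is non-positive. If $\rho_k>0$, then $t_k\le k/\tau$, and the right-hand side is at most $k\eta^2\|h\|_1\le E\|h\|_1$. In both cases (1.7) gives

$$\ln(M/v_k^j)\le2\beta\chi E=R.$$

This contradicts $v_k^j<\delta$. Thus $z_0,\dots,z_K$ are safe, and (2.5) holds for all $k\le K$.

*The number $K''$.* Let $k<K$ and $\rho_k=0$. By (1.5) and (2.1), $\alpha_kx_k^j\le1$ whenever $v_k^j>0$. For these $j$ we therefore have $s_{k+1}^j\le\ln(M/v_k^j)+1$. If $v_k^i>0$, Lemma 3 together with (2.3) and (2.5) gives

$$t_{k+1}x_*^i\le\chi\,[2E+\ln(M/v_k^i)].$$

Hence, for every $i$,

$$\min\{1,v_k^i/\delta\}\le f(t_{k+1}x_*^i),\qquad f(\lambda)=\min\{1,\exp(R+2E-\lambda/\chi)\}.$$

If the step is short, then by Lemma 1 there is a $j$ such that

$$\eta(v_k^j+\delta)\le\alpha_k\beta\kappa\sum_ix_*^i\min\{v_k^i,v_k^j\}.$$

It follows that $\eta\le\beta\kappa\sum_i\alpha_kx_*^if(t_{k+1}x_*^i)$. Since $f$ is non-increasing and $\alpha_k=t_{k+1}-t_k$,

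$$\sum_k\alpha_kx_*^if(t_{k+1}x_*^i)\le\int_0^\infty f(\lambda)\,d\lambda=\chi(R+2E+1)\le2\chi R.\tag{2.6}$$

This bound does not involve the size of $x_*^i$, which is why the result is independent of $b$. At most $m$ components of $x_*$ are positive, so

$$K''\le2\beta m\kappa\chi R/\eta.\tag{2.7}$$

*The number $K'$.* We may assume that $r_0\ne0_n$. For $k<K'$ write $x_k=\tilde x_k+\tau\rho_k\xi_k$, where $\tilde x_k$ is given by (1.8) and

$$A\xi_k+\sigma q_k=0_m,\qquad G(v_k)\xi_k-A^\top q_k=r_0.\tag{2.8}$$

Lemma 1 and $\alpha_k\tau\le1$ give $\alpha_k\|\tilde x_k\|\le\eta^2$. The step is short, so $\alpha_k\|x_k\|\ge\eta/\beta$. Therefore

$$\alpha_k\tau\rho_k\|\xi_k\|\ge\eta/(2\beta).$$

Decompose $[\xi_k,\sigma q_k]\in W^\perp$ conformally. Each term $[g,h]$ has $g\ne0_n$ and satisfies

$$g^\top r_0=g^\top G(v_k)\xi_k+h^\top q_k>0.$$

Summing over the terms, we obtain $\|\xi_k\|\le\omega\, r_0^\top\xi_k/\|r_0\|_1$. Summing over $k<K'$ then gives

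$$\frac{K'\eta}{2\beta}\le\omega\Big\|s_{K'}-\sum_{k<K'}\alpha_k\tilde x_k\Big\|\le2\omega R.$$

Here we used $K'\eta^2\le R$ and $\|s_{K'}\|\le R$. The latter follows from (2.4), (2.5) and the safety of $z_{K'}$. Thus $K'\le4\beta\omega R/\eta$.

Combining this with (1.14) and (2.7), we find

$$K\le N-2\beta m\kappa\chi R/\eta+m+1<N-1.$$

The process therefore cannot make $\lfloor N\rfloor$ steps. It stops earlier at a safe point, and Lemma 4 completes the proof. □

The vector $b$ enters the hypotheses only through the lower bound on $\tau$, and increasing $\tau$ does not change $N$. Unlike the local theorem of [1], Theorem 1 does not cover negative initial slack variables, or small $\tau$ when the starting point is infeasible.

If $A$ is totally unimodular, then $\kappa=1$ [10], and we obtain the following result.

**Corollary 1.** *Let $A$ be totally unimodular, $\theta(v)=v$ and $\sigma\le1/M$, and let (2.2) hold with equalities. From any $u_0\in U_0$, with $v_0=v(u_0)$, the process solves (1.2) exactly in $O(m^2n^4\ln(nH/\nu))$ steps.*

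## 3. THE HYPERBOLIC TRANSFORMATION

For a general matrix, $\kappa$ can be exponentially large. We now consider the transformation

$$\varphi^i(w)=\varepsilon\sinh^2(w/2),\qquad \theta^i(\zeta)=\zeta(\zeta+\varepsilon),\qquad \varepsilon>0.\tag{3.1}$$

It satisfies Conditions A and B. It behaves like the quadratic transformation near zero, and like the exponential (affine scaling) transformation of [1] far from zero. The normalization (2.1) is not used in this section. Put

$$\lambda_1=4m\kappa\chi^2/\varepsilon,\qquad \Lambda_1=\ln(M\lambda_1).$$

**Theorem 2.** *Let the transformation be (3.1), let $u_0$ be arbitrary, and let $v_0\ge v_*$ and $v_0\ge\hat v$. Suppose that*

$$\delta\le\frac\nu{8n},\quad \varepsilon\le\frac\delta{10\kappa},\quad \sigma\le\frac1{mM^2},\quad \eta\le\frac1{1000\,mn\Lambda_1},\quad \tau\ge\frac{\kappa M\|b\|_1}{\eta^2}.$$

*Then the process (1.3)–(1.5) stops at an exact solution of (1.2) after fewer than $N=24mn\Lambda_1/\eta$ steps. Assertion (b) of Theorem 1 also holds.*

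**Proof.** Suppose that $K\le N$ steps have been made, and note that $N\eta^2\le1/40$. For a scalar $v>0$,

$$\frac1{v+\varepsilon}\le\int_v^\infty\frac{d\zeta}{\zeta(\zeta+\varepsilon)}=\frac1\varepsilon\ln\Big(1+\frac\varepsilon v\Big)\le\frac1v.$$

Hence (1.11) gives, whenever $v_k^i>0$,

$$\frac1{v_k^i+\varepsilon}-\frac1{v_0^i}-d_k^i\le s_k^i\le\frac1\varepsilon\ln\Big(1+\frac\varepsilon{v_k^i}\Big)\le\frac1{v_k^i}.\tag{3.2}$$

*Safety.* We prove by induction that, for $k\le K$,

$$P_k:=\sum_{i\in J_k}\frac{\bar v_k^i}{v_k^i}\le4n,\qquad \sum_{i\in J_k}\bar v_k^i\Big(\frac1{v_0^i}+d_k^i\Big)\le2n.\tag{3.3}$$

The first inequality implies that $z_k$ is safe. Both hold for $k=0$.

Suppose that they hold for all $l<k$, and let $i\in J_k$. By (1.6), $v_k^i\ge\delta/2\ge5\varepsilon$. The derivative of $1/\theta^i(\zeta)$ is at most $2/\zeta^3$ in modulus, so the $l$th term of $d_k^i$ is at most $5\eta^2/v_l^i$. Since $v_0\ge\bar v\ge v_*/2$, we have $\bar v_k\le2\bar v_l$. Therefore

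$$\sum_{i\in J_k}\bar v_k^id_k^i\le10\eta^2\sum_{l<k}P_l\le n.$$

As $\bar v_k\le v_0$, the second inequality of (3.3) follows.

Now apply (1.10) to the whole vector (1.12). By Lemma 2, the term containing $\sigma$ is at most $1/2$ in modulus. The right-hand side is non-positive if $\rho_k=0$. Otherwise it is at most $kM\|b\|_1/(2\tau)\le1/80$. Also $v_k^\top s_k\le n$ by (3.2). Thus

$$\sum_{i\in J_k}\frac{\bar v_k^i}{v_k^i+\varepsilon}\le3n+\frac12+\frac1{80}\le3.26\,n.$$

Since $v_k^i\ge5\varepsilon$ on $J_k$, we get $P_k\le1.2\cdot3.26\,n<4n$. This proves (3.3).

*The number $K''$.* Let $k<K$ and $\rho_k=0$. For $v_k^j>0$, rule (1.5) gives $\alpha_kx_k^j\le1/(v_k^j+\varepsilon)$. Hence $v_k^\top s_{k+1}\le2n$. From (3.2) and (3.3) we also have $-v_*^\top s_{k+1}\le2n$. Applying (1.10) at index $k+1$ to $[v_*-v_k,\ u_k-u_*]$, we obtain

$$t_{k+1}v_k^\top x_*\le4n+1/2\le5n.\tag{3.4}$$

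For large $t_{k+1}x_*^i$ we need a stronger estimate. We have $\sigma M\le1/\varepsilon$, and $-s_{k+1}^j\le2n/\nu\le1/\varepsilon$ for $j\in J$. If $v_k^i>0$, then Lemma 3, (3.2) and the inequality $\ln(1+y)\le\sqrt y$ give

$$t_{k+1}x_*^i\le\frac\chi\varepsilon\Big(1+\sqrt{m\kappa\varepsilon/v_k^i}\Big).\tag{3.5}$$

Since $\lambda_1\ge2\chi/\varepsilon$, inequalities (3.4) and (3.5) imply $v_k^i\le f(t_{k+1}x_*^i)$, where

$$f(\lambda)=\begin{cases}\min\{M,\ 5n/\lambda\},&\lambda<\lambda_1,\\ \lambda_1/\lambda^2,&\lambda\ge\lambda_1.\end{cases}$$

This function is non-increasing, and its integral over $[0,\infty)$ is at most $2+5n\Lambda_1\le6n\Lambda_1$.

Next, $|Q_{ji}|\le2v_k^i(v_k^j+\delta)$. This follows from the third bound in (1.9) if $v_k^i\ge\varepsilon$, and from the first if $v_k^i<\varepsilon$. A short step therefore satisfies $\eta\le2\alpha_kv_k^\top x_*$. Summing as in (2.6), we obtain

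$$K''\le12mn\Lambda_1/\eta.$$

*The number $K'$.* For $k<K'$, define $\tilde x_k$, $\xi_k$ and $q_k$ as in (2.8). Put $S_k=(\xi_k^\top G(v_k)\xi_k+\sigma q_k^\top q_k)^{1/2}$. Then $v_k^i|\xi_k^i|\le S_k$ for all $i$. Since $r_0=v_0-\bar v+A^\top(u_0-\bar u)$,

$$S_k^2=\xi_k^\top r_0=\xi_k^\top(v_0-\bar v)-\sigma q_k^\top(u_0-\bar u)\le S_k\Big[\sum_i\frac{v_0^i-\bar v^i}{v_k^i}+\frac12\Big].$$

Using $\rho_k(v_0-\bar v)\le\bar v_k$, (3.3) and $v_k^i\ge\delta$, we find

$$\rho_kS_k\le5n,\qquad S_k\le2nH/\delta.$$

The step is short, and $\theta^j(v_k^j)\le v_k^j(v_k^j+\delta)$. Hence

$$\eta\le\alpha_kM\|\tilde x_k\|+\alpha_k\tau\rho_kS_k\le\eta^2+\alpha_k\tau\rho_kS_k.$$

It follows that

$$\alpha_k\tau\ge\frac\eta{10n},\qquad \rho_k-\rho_{k+1}\ge\frac{\eta\delta}{4nH}.$$

By the first inequality, $\rho_k\le\delta/H$ after at most $1+(10n/\eta)\ln(H/\delta)$ such steps. By the second, at most $4n/\eta$ further such steps are possible. Since $\Lambda_1\ge\ln(H/\delta)+1$, we obtain $K'\le10n\Lambda_1/\eta$.

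Now (1.14) gives $K\le22mn\Lambda_1/\eta+m+1<N-1$. The conclusion follows from Lemma 4, as in Theorem 1. □

## 4. INTEGER DATA AND LOWER BOUNDS

For integer $A$ and $c$, all the parameters can be specified in advance. Let the integer $\Delta\ge1$ bound the moduli of the minors of $A$. Put $C=\max\{1,\|c\|\}$ and $L=\ln(n\Delta C)$. The vector $b$ may be any real vector for which the problems are solvable.

**Corollary 2.** *For integer $A$ and $c$, take $u_0=0_m$ and $v_0=c+4m\Delta C\bar e$. Then one may use*

$$\kappa=\Delta,\qquad \omega=n\Delta,\qquad H=5m\Delta C,\qquad \nu=1/(n\Delta).$$

*Let $\sigma\le1/(mM^2)$, and let $\tau$ satisfy the bound in Theorem 1 or 2, as appropriate. Give $\delta$, $\varepsilon$ and $\eta$ the largest values allowed there. Then (1.2) is solved exactly in*

(a) *$O(m^2n^4\Delta^6L)$ steps with the quadratic transformation;*

(b) *$O(m^2n^2L^2)$ steps with the transformation (3.1).*

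**Proof.** By Cramer's rule, every elementary vector of $W$ or $W^\perp$ is proportional to an integer vector of norm at most $\Delta$. Since $r_0$ is a multiple of $\bar e$, this justifies the values of $\kappa$ and $\omega$.

At a vertex of $U$ we have $\|u\|\le m\Delta C$ and $\|v\|\le2m\Delta C$, and every positive slack is at least $1/\Delta$. Since $U_0$ is non-empty, each $v^i$ is either positive at some vertex or increasing along some extreme ray. Such a ray corresponds to an elementary vector of $W$. Hence, for each $i$, some point of $U$ has $v^i\ge1/\Delta$ and $\|u\|,\|v\|\le3m\Delta C$.

Take $\hat u$ to be the mean of these $n$ points, and take $u_*$ to be a vertex. The stated $H$ and $\nu$ are then admissible, and $v_0\ge\hat v$, $v_0\ge v_*$. Both $\Lambda$ and $\Lambda_1$ are $O(L)$, so Theorems 1 and 2 give the result. □

For integer data, an exact primal solution can be obtained in the degenerate case by the usual perturbation. Replace $c$ by $c'=c+[\gamma,\gamma^2,\dots,\gamma^n]^\top$, where $\gamma=1/(3\Delta)$. For every elementary vector $g$ of $\ker A$, the number $g^\top c'$ is non-zero, and it has the sign of $g^\top c$ whenever $g^\top c\ne0$. The first property makes every set of active columns independent. The second makes every primal solution for $c'$ a solution for $c$. Clearing denominators replaces $L$ by $O(nL)$.

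We finish with two lower bounds for the quadratic transformation. The first shows that steps to the boundary are necessary for a bound independent of $b$. The second shows that no feasible step rule can avoid a factor of order $\kappa\ln(1/\nu)$.

**Theorem 3.** *Let $\theta(v)=v$, $0\le\sigma\le1$ and $v_0=v(u_0)$, and let the steps $\alpha_k>0$ in (1.4) be chosen in any way.*

(a) *Let $A=[I_2\ \,0_2]$, $c=[0,0,1]^\top$, $b=[B,1]^\top$ with $B>2$, and $u_0=[-1,-1]^\top$. If all $u_k$ lie in $U_0$, then*

$$b^\top(u_*-u_k)\ge(1-2/B)^k.$$

(b) *Let $T\ge1$, $0<\zeta<1/8$ and*

$$A=\begin{bmatrix}-1&0&-2T&1\\0&-1&1&0\end{bmatrix},\quad c=[0,0,1,1]^\top,\quad b=\begin{bmatrix}-T\\1\end{bmatrix},\quad u_0=\begin{bmatrix}1/(16T^2)\\ \zeta\end{bmatrix}.$$

*Here the circuit imbalance is $2T$ and the optimal value is $T+1$. If all $u_k$ lie in $U$, then $b^\top u_k\le1$ for every $k\le(T/2)\ln(1/(8\zeta))$.*

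**Proof.** (a) System (1.8) gives $x^i=b^i/(1+\sigma v^i)$ for $i=1,2$. Both slacks decrease from 1, so $x_k^1\ge B/2$ and $x_k^2\le1$. The condition $v_{k+1}^1>0$ forces $\alpha_k<2/B$. Therefore $b^\top(u_*-u_k)\ge v_k^2\ge(1-2/B)^k$.

(b) The slacks are $v^1=u^1$, $v^2=u^2$, $v^3=1+2Tu^1-u^2$ and $v^4=1-u^1$, which gives the optimal value. The elementary vectors of $W$ correspond to $h$ proportional to $[1,0]$, $[0,1]$ or $[1,2T]$, which gives the imbalance.

Suppose that $0<u^1\le1/(16T^2)$ and $0<u^2\le1/8$. Put $X=x^1$ and $Y=-x^2$. Eliminating the other unknowns from (1.8), we obtain

$$\mu_{11}X+\mu_{12}Y=T,\qquad \mu_{21}X+\mu_{22}Y=1,$$

where

$$\mu_{11}=1+\frac{4T^2u^1}{v^3}+\frac{u^1}{v^4}+\sigma u^1\le\frac{10}7,\qquad \mu_{12}=\frac{2Tu^2}{v^3}\le\frac{2T}7,$$

$$\mu_{21}=\frac{2Tu^1}{v^3}\le\frac1{7T},\qquad \mu_{22}=1+\frac{u^2}{v^3}+\sigma u^2\ge1.$$

The determinant is positive, $X>0$, $Y>0$, and

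$$\frac YX=\frac{\mu_{11}-T\mu_{21}}{T\mu_{22}-\mu_{12}}\le\frac2T.$$

Feasibility requires $\alpha_k\le1/X$. Thus $u^1$ decreases, and $u^2$ grows by a factor of at most $1+2/T$. For the stated values of $k$, as long as $u^1>0$, we have $b^\top u_k\le u_k^2\le\zeta\exp(2k/T)\le1/8$. If $u^1$ becomes zero, it stays zero, and then $b^\top u_k\le1$ for all later $k$. □

In example (a), Theorem 1 applies with $\kappa=H=\nu=1$. Rule (1.5) therefore terminates in a number of steps that does not depend on $B$, whereas every interior rule needs at least a constant multiple of $B$ steps to bring the gap below $1/2$. The exact dependence on $\kappa$ for the quadratic transformation remains open: for feasible starting points and $\sigma\le1/M$, its exponent lies between 1 and 6.
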